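# The Exact Exponential Cost of Approximating the Subproblem of the Cutting Angle Method, under Randomized SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of the Cutting Angle Method minimizes a max-min function, given by a matrix with $m$ rows, over the unit simplex in $n$ variables. We study the cost of doing this with a fixed relative error $\varepsilon>0$. Random search needs $O((1+1/\varepsilon)^n)$ function values, and it needs no more for an arbitrary increasing positively homogeneous function. Assuming the randomized Strong Exponential Time Hypothesis (SETH), we prove that no algorithm with polynomial dependence on $m$ has a smaller base. In the worst case, therefore, one subproblem has the same exponential cost as the black-box problem which the method is meant to solve. Under the same hypothesis, $1+1/\varepsilon$ is the exact base for the Dominating Subset with Minimal Weight problem. We also obtain the exact exponent for all increasing separable objectives with identical terms on a fixed finite set of thresholds. It is given by a rate-distortion function, and it is attained by a search which only tests feasibility.

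**Mathematics Subject Classification (2020):** 90C26; 90C60; 68Q17; 68W25

**Key words:** Cutting Angle Method, Dominating Subset with Minimal Weight, Exponential-Time Approximation, Monotonic Optimization, Random Search, Strong Exponential Time Hypothesis

## 1. Introduction

The Cutting Angle Method [1, 3] minimizes an increasing positively homogeneous (IPH) function over the unit simplex. It replaces the function by an explicit max-min minorant and minimizes that minorant at every iteration. The premise is that this Subproblem is easier than the original problem, because its formula is known. Babayev [2] solved special cases exactly. Nuriyev [18] transformed the Subproblem into the Dominating Subset with Minimal Weight (DSMW) problem, which is NP-hard since it contains Weighted Set Cover. He therefore proposed a heuristic and measured its relative error on random matrices. This raises the question of how much work a *guaranteed* relative error requires.

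For fixed dimension $n$, exact algorithms and conditional lower bounds of the form $m^{\Theta(n)}$ are known from work on empty anchored boxes [4, 12]. For Set Cover with $n$ sets, exact solution requires essentially $2^n$ time under SETH [7], and ratio $\rho$ can be achieved in time $2^{O(n/\rho)}$ [8]. SETH-based inapproximability in terms of the size of the optimum is proved in [16].

The closest work is that of Esmer, Kulik, Marx, Neuen and Sharma [9, 10]. They showed that $\rho$-approximate minimization over a monotone family of subsets has base $1+(\rho-1)^{\rho-1}/\rho^\rho$ when the family is given by a membership oracle. Their lower bound does not apply to an algorithm which can read the constraints. Moreover, their base is always below 2, so Boolean covering problems cannot give the bounds obtained here. For a relative error of ten per cent their base is about 1.72, whereas ours is 11.

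In this paper we show, assuming randomized SETH, that the best base for the Subproblem and for DSMW is exactly $1+1/\varepsilon$, for every fixed relative error $\varepsilon>0$ (Theorem 5). This is also the base of black-box IPH minimization (Theorem 1 and Remark 1). Theorem 6 extends the optimality of black-box search to separable objectives with identical terms on a finite chain, a class of problems of monotonic optimization in the sense of Tuy [19].

The difficulty is that an approximate solution may distribute its excess weight in any way, both among the columns and among the heights of the thresholds. A tight reduction must withstand all these distributions with no loss of rate. Our main tool is a random process of rising thresholds. The probability that a wrong step of this process stays below a given vector has a tight bound which depends only on the total cost of that vector; see (12).

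Several ingredients come from elsewhere. Superimposed codes go back to [17], and successive decoding and the method of types are standard [6]. The process is similar in spirit to the localization schemes of [5]. The quantity $\ln(1+1/\varepsilon)$ is familiar from the information theory of the exponential distribution [20]. Section 4 uses the lifted codes of [13] and adapts the local list recovery of tensor codes in [14].

We first formulate the problems and analyse random search. Sections 4 and 5 prepare the reduction, and Section 6 carries it out. Sections 7 and 8 derive the complexity results.

## 2. Formulation of the Problem

Write $|x|=\sum_i x_i$ and $S=\{x\in\mathbb R_+^n:|x|=1\}$. Vectors are compared coordinatewise. Let $(l_i^k)$ be a nonnegative rational $m\times n$ matrix without zero rows, whose first $n$ rows form a diagonal matrix.

**Subproblem.** Find
$$h^*=\min_{x\in S}h(x),\qquad h(x)=\max_k\ \min_{i:\,l_i^k>0}l_i^kx_i. \tag{1}$$

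Let $(u_i^j)$ be a $p\times n$ matrix, in which we also allow the entry $\infty$. A vector $t\in\mathbb R_+^n$ is a *cover* if for every row $j$ there is an $i$ with $t_i\ge u_i^j$.

**DSMW.** Find
$$U^*=\min\{|t|:\ t\text{ is a cover}\}. \tag{2}$$

The following is the equivalence of [18], with zero entries allowed.

LEMMA 1. *Put $a_i=1/l_i^i$. Put $u_i^j=a_i-1/l_i^{n+j}$ if $l_i^{n+j}>0$, and $u_i^j=\infty$ otherwise. A vector $z\ge0$ satisfies $h(z)\le1$ if and only if $a-z$ is a cover. Moreover, $1/h^*=|a|-U^*$.*

*Proof.* The diagonal rows require $a-z\ge0$. Row $n+j$ requires $a_i-z_i\ge u_i^j$ for some $i$. By homogeneity, $1/h^*=\max\{|z|:z\ge0,\ h(z)\le1\}$. Every finite entry of column $i$ is less than $a_i$, so an optimal cover is at most $a$. □

A solution has *relative error* $\varepsilon$ if its value is at most $1+\varepsilon$ times the optimum. An algorithm has *base* $A$ if it succeeds with probability at least $2/3$ and runs in time $A^n$ times a polynomial in the input length. We use the randomized form of the hypothesis originating in [15].

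**SETH.** For every $\eta>0$ there is a $\kappa$ such that no bounded-error randomized algorithm decides satisfiability of $\kappa$-CNF formulas with $\nu$ variables in time $O(2^{(1-\eta)\nu})$.

Entropy $H$ and mutual information $I$ use natural logarithms. We write $x_+=\max(x,0)$.

## 3. Some Results Concerning Random Search

Fix $\rho=1+\varepsilon$ and put $c=1-1/\rho$, so that $1/c=1+1/\varepsilon$. Let $S_F$ be the face of $S$ on the coordinates in $F$.

ALGORITHM A (one trial).

A1. Put each index into $F$ independently with probability $1/\rho$. Discard the trial if $F$ is empty.

A2. Choose $x$ uniformly in $S_F$ and evaluate the objective at $x$.

THEOREM 1. *Let $f$ be increasing and positively homogeneous of degree one on $\mathbb R_+^n$, and let $x^*\in S$. A trial gives $f(x)\le\rho f(x^*)$ with probability at least $c^{n-1}/\rho$.*

*Proof.* It suffices to obtain $x\le\rho x^*$. Let $\xi_1,\dots,\xi_n$ be independent standard exponential variables. There is a unique $\lambda>0$ with $\sum_i\min(\lambda\xi_i,x_i^*)=c$. The point $x'=\rho(x^*-\lambda\xi)_+$ lies in $S$ and satisfies $x'\le\rho x^*$. We compare the laws of $x$ and $x'$.

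Fix a set $F$ of size $k\ge1$. Put $\sigma=c-\sum_{i\notin F}x_i^*$ and $\Xi=\sum_{i\in F}\xi_i$. If $x'$ has support $F$, then $0<\sigma\le c$ and
$$x_i'=\rho(x_i^*-\sigma\xi_i/\Xi)\quad(i\in F),\qquad \xi_i\ge x_i^*\Xi/\sigma\quad(i\notin F).$$
The inequalities hold with probability $\mathbb E\exp(-\Xi(c-\sigma)/\sigma)=(\sigma/c)^k$. They are independent of $(\xi_i/\Xi)_{i\in F}$, which is uniform on $S_F$. Relative to the uniform probability on $S_F$, the law of $x'$ on the interior of this face therefore has density at most
$$(\sigma/c)^k(\rho\sigma)^{1-k}\le(\rho-1)^{1-k}.$$
The law of $x$ has density $\rho^{-k}c^{n-k}=c^n(\rho-1)^{-k}$ there. So on every face the law of $x$ is at least $c^n/(\rho-1)=c^{n-1}/\rho$ times the law of $x'$. □

REMARK 1. For a black box this is optimal up to a factor depending only on $\rho$. Take $\rho'>\rho$, choose $x^*$ uniformly in $S$, and put $f(x)=\min\{\rho'|x|,\max_i x_i/x_i^*\}$. This function is IPH and has minimum 1 on $S$. A given $x\in S$ has $f(x)<\rho'$ with probability $(1-1/\r')^{n-1}$. Hence $q$ evaluations succeed with probability at most $(q+1)(1-1/\rho')^{n-1}$. Now let $\rho'\to\rho$.

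THEOREM 2. *Choose $x$ uniformly in $S$, and let $t$ be its least nonnegative multiple which is a cover. Then $|t|\le\rho U^*$ with probability at least $c^{n-1}$.*

*Proof.* Assume $U^*>0$, and let $t^*$ be optimal. It suffices that $x\ge t^*/(\rho U^*)$. These points form a copy of $S$ scaled by $c$. □

To work with rational numbers, run either procedure with $\rho(1-1/n)$ in place of $\rho$. Round the sampled coordinates to multiples of $n^{-2}$, down in Theorem 1 and up in Theorem 2, and normalize. For large $n$ this changes the number of trials by a bounded factor.

## 4. Transformation of Satisfiability to a Problem with Lists

An approximate cover will leave a short list of possible values for most groups of variables of a formula, and will say nothing about the other groups. We show that, after a little guessing, such lists can always be refuted by looking at few groups.

We need the following property of lifted Reed–Solomon codes [13], and include its proof. The *moments* of $x:\mathbb F_Q^2\to\mathbb F_Q$ are
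$$\sum_{\lambda\in\mathbb F_Q}\lambda^i\,x(a+\lambda a'),\qquad a,a'\in\mathbb F_Q^2,\quad a'\ne0,\quad 0\le i<\delta Q. \tag{3}$$

LEMMA 2. *For every $\eta\in(0,1)$ there is a power $\delta$ of $1/2$ such that, for every power of two $Q\ge2/\delta$, the linear map taking $x$ to all its moments has rank at most $\eta Q^2$.*

*Proof.* Choose an integer $o\ge1$ with $(15/16)^o\le\eta$, and put $\delta=2^{-2o-1}$. The monomials $X_1^{\alpha}X_2^{\beta}$, $0\le\alpha,\beta<Q$, form a basis. By Lucas' theorem, the restriction of such a monomial to a line is a combination of powers $\lambda^{\alpha'+\beta'}$, where the binary digits of $\alpha',\beta'$ do not exceed those of $\alpha,\beta$.

The sum $\sum_\lambda\lambda^{\alpha'+\beta'+i}$ vanishes unless its exponent is $Q-1$ or $2Q-2$. In both cases the $2o$ highest binary digits of $(\alpha'+\beta')\bmod Q$ are ones. Split these positions into $o$ consecutive pairs. If $\alpha$ and $\beta$ both vanish on a pair, then the higher digit of $\alpha'+\beta'$ in that pair is zero. Thus all but a fraction $(15/16)^o$ of the monomials are in the kernel. □

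Let $\varphi$ be a $\kappa$-CNF formula whose variables are divided into $N$ *groups* of $B$ variables. A group takes its value in $\Sigma=\{0,1\}^B$. A *system* is a set of constraints on groups. A labeling of a set $F$ of groups *satisfies* a system if it satisfies every constraint whose groups all lie in $F$. An *$(L,\gamma)$-family of lists* assigns to each group a subset of $\Sigma$, of size at most $L$ for all but $\gamma N$ groups.

THEOREM 3. *For every $\eta\in(0,1)$ there is a $\gamma>0$ with the following property. Given positive integers $L,\kappa$ and $\theta>0$, fix a sufficiently large power $N$ of 4, and let $B\to\infty$ through multiples of $\log_2N$. There is a randomized construction of $O(2^{3\eta NB})$ systems from $\varphi$ such that:*

(a) *every satisfying assignment of $\varphi$ satisfies one of the systems;*

(b) *if $\varphi$ is unsatisfiable, then with probability $1-o(1)$, for every system and every $(L,\gamma)$-family of lists, there is a set $F$ of at most $\theta N$ groups no labeling of which from the lists satisfies the system.*

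*After preprocessing in time $2^{\theta NB}B^{O(1)}$, each system can be produced, and each constraint evaluated, in time $B^{O(1)}$.*

*Proof.* Take $\delta$ from Lemma 2 and put
$$\gamma=\delta\eta/16,\qquad L'=\lceil4(L+3)/\eta\rceil,\qquad r=\lceil4L'/\delta\rceil.$$
Let $\ell\ge2r/\theta$ be a power of two, and write $N=Q^2$. Identify the groups with the points of $\mathbb F_Q^2$, and $\Sigma$ with a vector space over $\mathbb F_Q$. Separately, arrange the groups in an $(N/\ell)\times\ell$ array. Call its rows *short blocks* and its columns *long blocks*. For each block $A$, tabulate a uniformly random function
$$\chi_A:\Sigma^A\to\{0,1\}^{\lceil\eta|A|B\rceil}.$$

A system consists of the clauses of $\varphi$, a prescribed value for each $\chi_A$, and prescribed values for all moments (3). We use only tables of moments in the image of the moment map. By Lemma 2 there are at most $2^{\eta NB}$ of these. This gives (a), the number of systems and the time bounds.

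Consider a block $A$ and a product of lists on $A$ in which at most $\eta|A|/2$ factors equal $\Sigma$ and the others have between 1 and $L$ elements. There are at most $|\Sigma|^{(L+1)|A|}$ such products. For large $B$, each has at most $|\Sigma|^{3\eta|A|/4}$ elements. The probability that some product contains $L'$ elements with a common value of $\chi_A$ is therefore at most
$$|\Sigma|^{|A|(L+2-\eta L'/4)}=o(1).$$
Assume that this happens for no block.

Fix a system and a family of lists. Enlarging lists if necessary, suppose that all are nonempty and that the exceptional lists equal $\Sigma$. Call a labeling *valid* if it is taken from the lists and satisfies the system. Call a block *regular* if at most a fraction $\eta/2$ of its groups are exceptional. A regular block has fewer than $L'$ valid labelings. At most a fraction $2\gamma/\eta$ of the blocks of either kind are irregular.

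Choose $r$ regular long blocks independently and uniformly, and let $F_0$ be their union. Call a group *determined* if any two valid labelings of its short block which agree on $F_0$ also agree on this group.

Fix a regular short block. Reading its labelings at the positions of successive random regular long blocks refines a partition of fewer than $L'$ objects. There are fewer than $L'$ proper refinements in total, and the probability of a proper refinement does not increase from step to step. At step $r+1$ it is thus at most $L'/r$. We may consequently fix $F_0$ so that the number of undetermined groups is at most
$$(4\gamma/\eta+L'/r)N\le\delta N/2.$$

Every group $v$ lies on $Q+1$ lines which meet only at $v$. One of them contains at most $1+\delta Q/2\le\delta Q$ undetermined groups. Let $F_v$ consist of $F_0$ and the short blocks of all points of that line. Two valid labelings of $F_v$ which agree on $F_0$ differ in at most $\delta Q$ points of the line, and they have the same moments. By the Vandermonde determinant they agree on the whole line, including $v$.

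For each valid labeling $\alpha$ of $F_0$, define an assignment $x^\alpha$ as follows. Give $v$ its common value in the valid extensions of $\alpha$ to $F_v$, or any value if there is no such extension. Choose a clause violated by $x^\alpha$. Let $F$ be the union of $F_0$ and the sets $F_v$ for all groups $v$ occurring in the chosen clauses.

A valid labeling of $F$ would restrict to some $\alpha$. It would then agree with $x^\alpha$ on the clause chosen for $\alpha$, which is impossible. Finally,
$$|F|\le rN/\ell+(L')^r\kappa\ell Q\le\theta N$$
for sufficiently large $N$. □

## 5. A Process of Rising Thresholds

Let $V=\{0,\dots,s\}$, and let $g:V\to\mathbb R$ be nondecreasing. Call $V$-valued random variables $(Y,T)$ a *$g$-pair* if
$$\Pr(Y\le y\mid T=t)=e^{g(y)-g(t)},\qquad 0\le y\le t, \tag{4}$$
whenever $\Pr(T=t)>0$. In particular, $Y\le T$.

We generate $Y$ approximately in $J$ small *stages*. Put $w_v=g(v)-g(v-1)$ and $g_0=g(s)-g(0)$, and take $J\ge2g_0$. Start with $Y_0=0$. Given $T$ and the past, with $Y_{j-1}=y$, let $Y_j=v$ with probability $w_v/J$ for each $y<v\le T$. Otherwise let $Y_j=y$. For $y<v$, define
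$$q_j(y,v)=\Pr(Y_{j-1}=y,\ T\ge v),\qquad \omega_j(y)=\Pr(Y_{j-1}=Y_j=y),$$
$$\pi_j(y,v)=\Pr(Y_{j-1}=y,\ Y_j=v)=w_vq_j(y,v)/J. \tag{5}$$
Sums over $(y,v)$ will range over the pairs with $\pi_j(y,v)>0$. For these pairs $\omega_j(y)>0$. The *rate* of stage $j$ is
$$r_j=\sum_{(y,v)}\pi_j(y,v)\ln\frac{\omega_j(y)}{q_j(y,v)}. \tag{6}$$

LEMMA 3. *Let $(Y,T)$ be a $g$-pair with $I(Y;T)>0$. As $J\to\infty$, the law of $(Y_J,T)$ tends to that of $(Y,T)$, and $\liminf\sum_jr_j\ge I(Y;T)$. For large $J$, all $r_j$ are positive.*

*Proof.* For $y\le t$,
$$\Pr(Y_J\le y\mid T=t)=\bigl(1-(g(t)-g(y))/J\bigr)^J.$$
This proves the convergence.

Let $\vartheta=(g(T)-g(Y_{j-1}))/J$ and $\bar\vartheta=\mathbb E(\vartheta\mid Y_{j-1})$. Both lie in $[0,g_0/J]$. Direct calculation gives
$$I(Y_j;T\mid Y_{j-1})=r_j+\mathbb E\Bigl[\bar\vartheta\ln\frac1{1-\bar\vartheta}\Bigr]+\mathbb E\Bigl[(1-\vartheta)\ln\frac{1-\vartheta}{1-\bar\vartheta}\Bigr].$$
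By $\ln x\le x-1$, the two expectations are at most $\mathbb E[\bar\vartheta^2/(1-\bar\vartheta)]$ and $\mathbb E[(\vartheta-\bar\vartheta)^2/(1-\bar\vartheta)]$. Each of these is at most $2g_0^2/J^2$. The process is Markov given $T$, so the chain rule yields
$$I(Y_J;T)\le\sum_jI(Y_j;T\mid Y_{j-1})\le\sum_jr_j+4g_0^2/J.$$

For positivity, write
$$r_j=\sum_{(y,v)}\pi_j(y,v)\ln\frac{\Pr(Y_{j-1}=y)}{q_j(y,v)}-O(J^{-2}).$$
Every term of the sum is nonnegative. Since $I(Y;T)>0$, formula (4) shows that $g(T)$ is not constant. Hence some $v$ has $w_v>0$ and $0<\Pr(T\ge v)<1$. Also $\Pr(Y_{j-1}=0\mid T)\ge(1-g_0/J)^J\ge4^{-g_0}$. The term $(0,v)$ is therefore at least a positive constant divided by $J$, uniformly in $j$. □

## 6. Complexity of the Dominating Subset Problem

The *type* of a vector in $V^n$ is the empirical distribution of its coordinates.

THEOREM 4. *Assume SETH. Let $(Y,T)$ be a $g$-pair, let $0<R<I(Y;T)$, and let $\xi>0$. No algorithm with base $e^R$, given a matrix with entries in $\{1,\dots,s,\infty\}$, distinguishes the following cases.*

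Case 1. *Some cover in $V^n$ has type within total variation distance $\xi$ of the law of $Y$.*

Case 2. *No cover $t\in V^n$ satisfies $\sum_ig(t_i)\le n\,\mathbb Eg(T)$.*

The proof occupies this section. Put $\beta=\mathbb Eg(T)$.

### 6.1. CHOICE OF PARAMETERS

By Lemma 3, fix $J$ so that all $r_j>0$, $\sum_jr_j>R$, and the law of $Y_J$ is within $\xi/2$ of that of $Y$. Choose $\zeta>0$ so small that the integers $K_j=\lfloor r_j/\zeta\rfloor-4$ are positive and their sum $K$ satisfies $\zeta K>R$. Choose $\eta>0$ with
$$R\le(1-6\eta)\zeta K, \tag{7}$$
and take $\gamma$ from Theorem 3.

Put $c_0=9g_0^2/\zeta^2$. Choose integers $3\le d_J\le\dots\le d_1$, starting with $d_J$, such that
$$\frac{2c_0}{d_j}\le\frac\gamma4,\qquad \frac{2\ln(esd_i)}{d_i}\le\frac{\zeta}{Jd_j^2}\quad(i<j). \tag{8}$$
Put $\Lambda=\lceil4\ln(s+1)/\zeta\rceil$ and $L=\lceil4\Lambda/\gamma\rceil$.

Let the clause width $\kappa$ be arbitrary, and let $\theta>0$ be a small constant, to be specified in Section 6.5. Take $N$ as in Theorem 3, with $N\ge2K/\eta$ and $\theta N\ge1$. Let $k$ be the least even integer with $Kk\ge N$. Thus $Kk\le(1+\eta)N$.

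By Friedman's theorem [11], for every $d\ge3$ and every sufficiently large even $k$ there is a simple $d$-regular graph on $k$ vertices whose adjacency eigenvalues, apart from the largest, have absolute value at most $3\sqrt d$. Increase $N$ if necessary, and fix such a graph for each $d_j$.

Pad the input formula to $\nu=NB$ variables, with $\log_2N$ dividing $B$. This adds only a bounded number of variables. Set
$$b=\lceil B\ln2/\zeta\rceil,\qquad n=kb. \tag{9}$$
From now on, $O(\cdot)$ and $o(\cdot)$ refer to $B\to\infty$, with all the earlier constants fixed.

### 6.2. CONSTRUCTION OF THE MATRICES

Divide the $n$ columns into $k$ *clusters* of size $b$, and identify the clusters with the vertices of the graphs. Each neighbourhood in the graph of degree $d_j$ is a *window* of stage $j$. Thus stage $j$ has $k$ windows, each consisting of $d_j$ clusters, and each cluster lies in $d_j$ of them.

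A window of stage $j$ carries a *message* of $K_jB$ bits. Assign the $N$ groups of the formula to distinct $B$-bit parts of the messages. The remaining parts are unused.

A *word* for a window of stage $j$ has, in each cluster of the window,
$$n_j(y,v)=\lfloor b\,\pi_j(y,v)/d_j\rfloor$$
*slots* labeled $(y,v)$. Each slot points to a column of its cluster. In a random word these columns are uniform and independent. The *vector* of a word has in column $i$ the largest $v$ among the slots pointing to $i$, or zero if there are none. The word *fits* a vector $x$ if every slot labeled $(y,v)$ points to a column where $x$ equals $y$.

For each window of stage $j$ and each possible message, draw independently
$$M_j=\Bigl\lceil\exp\Bigl(b\zeta-b\sum_{(y,v)}\pi_j(y,v)\ln\omega_j(y)\Bigr)\Bigr\rceil \tag{10}$$
random words. A message together with the index of one of its words is an *entry* of the window.

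Define counts by $b_0(0)=b$, $b_0(y)=0$ for $y>0$, and
$$b_j(y)=b_{j-1}(y)-d_j\sum_{v>y}n_j(y,v)+d_j\sum_{v<y}n_j(v,y).$$
Then $b_j(y)=b\Pr(Y_j=y)+O(1)$. A vector is *$j$-typical* on a window if, in each cluster of the window, every value $y$ occurs exactly $b_j(y)$ times.

For a set $F$ of groups, let $\mathcal W(F)$ be the smallest set of windows which contains those carrying the groups of $F$ and which, with any window, contains all windows of earlier stages that meet it. We have $|\mathcal W(F)|\le\Delta|F|$, where $\Delta=(1+Jd_1^2)^J$. Let $X(F)$ be the set of columns in these windows.

Suppose an entry is selected for every window in $\mathcal W(F)$. The *state before* a window is the coordinatewise maximum, on that window, of the vectors selected at earlier stages. Before a window of stage 1 it is zero. For a given system of Theorem 3, call the selection *proper* if:

- the state before each window of stage $j$ is $(j-1)$-typical, and the selected word fits it;
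- the labeling of $F$ given by the messages satisfies the system.

We construct one matrix for each system. Consider every $F$ with $|F|\le\theta N$ and every $\tau\in V^{X(F)}$. If no proper selection has all its vectors at most $\tau$ on $X(F)$, add the row
$$u_i=\begin{cases}\tau_i+1,& i\in X(F)\text{ and }\tau_i<s,\\ \infty,&\text{otherwise.}\end{cases} \tag{11}$$
A vector $t\in V^n$ fails to cover this row exactly when $t\le\tau$ on $X(F)$.

### 6.3. SATISFIABLE FORMULAS

Fix a satisfying assignment and a system which it satisfies. Filling the unused parts with zeros, we obtain a message for every window.

Process the windows stage by stage. For each window, select a word of its message which fits the state before it, and whose slots point to distinct columns not yet used in this stage. If the earlier stages have been completed, the state before stage $j$ is $(j-1)$-typical. Throughout stage $j$, each cluster then has at least
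$$b_{j-1}(y)-d_j\sum_{v>y}n_j(y,v)=b\omega_j(y)+O(1)$$
unused columns with state $y$. A random word is therefore suitable with probability at least
$$\exp\Bigl(b\sum_{(y,v)}\pi_j(y,v)\ln\omega_j(y)-O(1)\Bigr).$$
The words of the current window are independent of the earlier selections. By (10), all $Jk$ selections succeed with probability $1-o(1)$.

Let $x$ be the maximum of the selected vectors. It is $J$-typical, so its type is within $\xi$ of the law of $Y$ for large $B$. For every $F$, the restriction of our selection to $\mathcal W(F)$ is proper and has all its vectors at most $x$. Hence $x$ covers every row (11). The matrix of this system is in Case 1.

### 6.4. UNSATISFIABLE FORMULAS

Fix $t\in V^n$ with $\sum_ig(t_i)\le\beta n$.

LEMMA 4. *Let $W$ be a window of stage $j$, and let $x\le t$ be $(j-1)$-typical on $W$. The probability that a random word fits $x$ and has its vector at most $t$ is at most*
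$$\exp\Bigl(b\sum_{(y,v)}\pi_j(y,v)\ln q_j(y,v)+\frac1{Jd_j}\sum_{i\in W}\bigl(g(t_i)-\beta\bigr)+O(1)\Bigr), \tag{12}$$
*uniformly in $x$ and $t$.*

*Proof.* For a cluster $C$ of $W$, put
$$\hat q(y,v)=b^{-1}\bigl|\{i\in C:x_i=y,\ t_i\ge v\}\bigr|.$$
The cluster contributes the factor $\prod\hat q(y,v)^{n_j(y,v)}$. Apply $\hat q\le q_j\exp(\hat q/q_j-1)$ to each term. By (5),
$$\sum_{(y,v)}n_j(y,v)\frac{\hat q(y,v)}{q_j(y,v)}\le\frac b{Jd_j}\sum_{(y,v)}w_v\hat q(y,v)\le\frac1{Jd_j}\sum_{i\in C}\bigl(g(t_i)-g(x_i)\bigr).$$
Since $x$ is typical,
$$\sum_{(y,v)}n_j(y,v)=\frac{b\bigl(\beta-\mathbb Eg(Y_{j-1})\bigr)}{Jd_j}+O(1)=\frac1{Jd_j}\sum_{i\in C}\bigl(\beta-g(x_i)\bigr)+O(1).$$
Subtract the second expression from the first, and multiply the resulting bounds over the $d_j$ clusters. □

We classify the windows in the order of their stages. A window $W$ is *bad* if the average of $g(t_i)$ over its columns exceeds $\beta+\zeta$, or if
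$$D(W):=\sum_{C\subseteq W}\ \sum_{W'}\frac{\ln(es\,d(W'))}{d(W')}>\zeta. \tag{13}$$
Here $C$ runs over the clusters of $W$, $W'$ runs over the bad windows of earlier stages containing $C$, and $d(W')$ is the number of clusters in $W'$. All other windows are *good*. This classification depends only on $t$.

Let $f_j$ be the fraction of bad windows at stage $j$. By the eigenvalue bound, the window averages of $g(t_i)$ have variance at most $9g_0^2/d_j$. Their mean is at most $\beta$. The mean of $D(W)$ at stage $j$ is $d_j\sum_{i<j}f_i\ln(esd_i)$. The inequalities of Chebyshev and Markov give
$$f_j\le\frac{c_0}{d_j}+\frac{d_j}\zeta\sum_{i<j}f_i\ln(esd_i).$$
Induction using (8) now yields
$$f_j\le2c_0/d_j\le\gamma/4. \tag{14}$$

Next we define a list of entries for each window, again stage by stage. The list of a bad window contains all its entries. For a good window $W$ of stage $j$, consider the states before $W$ obtainable by selecting listed entries in the earlier windows which meet it. Let $\mathcal X_W$ consist of those states which are $(j-1)$-typical and at most $t$. List an entry of $W$ if its word fits some member of $\mathcal X_W$ and its vector is at most $t$.

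LEMMA 5. *With probability $1-o(1)$, simultaneously for all $t\in V^n$ with $\sum_ig(t_i)\le\beta n$, the lists of the good windows of each stage have total size less than $\Lambda k$.*

*Proof.* Fix $t$ and $j$. Condition on the words of the earlier stages, and suppose that the assertion holds for $t$ at those stages.

On a single cluster, an earlier good window has at most $\Lambda k=O(1)$ possible vectors. A vector of an earlier bad window with $d$ clusters has at most $b/d$ nonzero coordinates on that cluster. This gives at most $(esd)^{b/d}$ possibilities. By (13), every good window of stage $j$ therefore has
$$|\mathcal X_W|\le e^{b\zeta+O(1)}.$$

Combining this with (6), (10) and (12), we see that the expected size of its list is at most
$$\exp\bigl(K_jB\ln2-br_j+3b\zeta+O(1)\bigr)\le e^{-b\zeta+O(1)}.$$
Under our conditioning, different entries of stage $j$ are listed independently. For large $B$, the expected total number listed in good windows is at most $e^{-b\zeta/2}$. The probability that at least $\Lambda k$ are listed is thus at most
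$$e^{-b\zeta\Lambda k/2}\le(s+1)^{-2n}.$$
Take a union bound over $t$ and over the first stage at which the assertion fails. □

Assume the conclusions of Lemma 5 and Theorem 3(b). Project the lists of entries to the groups. In each stage, at most $\Lambda k/L\le\gamma k/4$ good windows have more than $L$ listed entries. Together with (14), this shows that at most $\gamma Kk/2\le\gamma N$ groups have lists longer than $L$. We have obtained an $(L,\gamma)$-family.

For any system, take the set $F$ supplied by Theorem 3(b). Suppose that a proper selection on $\mathcal W(F)$ had all its vectors at most $t$. By induction on the stage, each selected entry would be listed. Its messages would then give a labeling of $F$ from the lists which satisfies the system, contrary to the choice of $F$.

Therefore the row (11) with $\tau=t|_{X(F)}$ belongs to the matrix, and $t$ is not a cover. With probability $1-o(1)$, all the matrices are in Case 2.

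### 6.5. RUNNING TIME

For $|F|\le\theta N$, the set $\mathcal W(F)$ has at most $\Delta\theta Kk$ windows. Each has at most $d_1b$ columns, and the logarithm of its number of entries is at most a constant times $b$. Exhaustive enumeration therefore constructs a matrix in time $e^{C_1\theta n}n^{O(1)}$, where $C_1$ does not depend on $\theta$, $N$ or $\kappa$. The same bound covers the number of rows, the generation of the words, and the preprocessing in Theorem 3.

Suppose that an algorithm with base $e^R$ distinguishes the two cases. By (7) and (9),
$$n\le\frac{(1+\eta)\nu\ln2}{\zeta K}+O(1),\qquad e^{Rn}=O(2^{(1-5\eta)\nu}).$$
Choose $\theta$ so small that both the construction time and the algorithm's polynomial factor are $O(2^{\eta\nu/2})$. Run the algorithm $O(\nu)$ times on each matrix, taking the majority answer. Declare the formula satisfiable if some matrix is reported to be in Case 1.

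By Sections 6.3 and 6.4, this is correct with probability $1-o(1)$. The total time is
$$O\bigl(2^{3\eta\nu}\,2^{(1-5\eta)\nu}\,2^{\eta\nu}\bigr)=O(2^{(1-\eta)\nu}).$$
Since $\eta$ does not depend on $\kappa$, this contradicts SETH. Theorem 4 is proved. □

## 7. Complexity of the Subproblem

THEOREM 5. *Each of the following tasks has an algorithm with the stated base. Assuming SETH, it has no algorithm with a smaller base.*

(a) *DSMW with a fixed relative error $\varepsilon>0$: base $1+1/\varepsilon$.*

(b) *The Subproblem with a fixed relative error $\varepsilon>0$: base $1+1/\varepsilon$.*

(c) *The Subproblem in which all rows after the first $n$ are strictly positive, with relative error $c/(n-1)$, where $c\in(0,1)$ is fixed: base $1/c$.*

*Proof.* In (a) and (b), put $c=\varepsilon/(1+\varepsilon)$. The algorithms are given by Theorems 2 and 1, respectively.

In (c), use the notation of Lemma 1. Taking the threshold $a_i$ in a single column gives a cover, so there is a cover of weight $a_{\min}=\min_i a_i$. Take the better of this cover and the result of Theorem 2 with $\rho=1/(1-c)$. Its weight $U$ satisfies $U\le a_{\min}$ and $U-U^*\le cU$. The corresponding point of $S$ has relative error at most
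$$\frac{U-U^*}{|a|-U}\le\frac c{n-1}.$$

For the lower bounds, fix $0<R<\ln(1/c)$, and choose $c'\in(c,1)$ with $R<\ln(1/c')$. Let $T_0$ and $G$ be independent geometric variables with $\Pr(T_0\ge v)=p_0^v$ and $\Pr(G\ge v)=p_1^v$ for $v=0,1,\dots$. Put
$$Z=(T_0-G)_+,\qquad D=\min(T_0,G).$$
We have $\Pr(D=v,Z=z)=(p_0p_1)^v\Pr(D=0,Z=z)$. Thus $D$ is geometric and independent of $Z$, and $T_0=Z+D$.

Choose $p_0,p_1$ so that $\mathbb ET_0=M$ and $\mathbb ED=c'M$. A geometric variable of mean $M$ has entropy $\ln M+1+o(1)$ as $M\to\infty$. We can therefore fix $M$ with
$$I(Z;T_0)=H(T_0)-H(D)>R,\qquad (c'-c)M\ge1. \tag{15}$$
Mutual information is lower semicontinuous, so the first inequality survives the truncations below for large $s$. Matrices with a row consisting entirely of $\infty$ have no cover and can be recognized directly. We exclude them.

*(a)* Take $T=\min(T_0,s)$ and $Y=(T-G)_+$. This is a $g$-pair with $g(v)=v\ln(1/p_1)$. For large $s$, we have $I(Y;T)>R$ and $\mathbb EY<(1-c)\mathbb ET$. Theorem 4, with small $\xi$, gives positive constants $\alpha,\beta$ such that no algorithm with base $e^R$ distinguishes
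$$U^*\le\alpha n\quad\text{from}\quad U^*>\beta n,\qquad\text{where }\alpha<(1-c)\beta. \tag{16}$$
Here we used that real thresholds can be rounded down into $V$. Replacing $\infty$ by $sn+1$ leaves $U^*$ unchanged, so finite entries suffice. Since $1-c=1/(1+\varepsilon)$, relative error $\varepsilon$ would distinguish the cases in (16).

*(b)* Take $T=(s-Z)_+$ and $Y=(s-T_0)_+=(T-D)_+$. Since $D$ is geometric and independent of $T$, this is again a $g$-pair with linear increasing $g$. For large $s$,
$$I(Y;T)>R,\qquad \mathbb EY<s-M+1,\qquad \mathbb ET\ge s-(1-c')M.$$
Convert a matrix of Theorem 4 into a Subproblem by putting $l_i^i=1/(s+1)$ and $l_i^{n+j}=1/(s+1-u_i^j)$, with $l_i^{n+j}=0$ if $u_i^j=\infty$. By Lemma 1, $1/h^*=(s+1)n-U^*$.

For small $\xi$, Case 1 gives $1/h^*\ge Mn$. By (15), Case 2 gives
$$1/h^*<\bigl((1-c')M+1\bigr)n\le Mn/(1+\varepsilon).$$
Relative error $\varepsilon$ would distinguish these cases.

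*(c)* Start from the matrices in (16), with entries in $\{1,\dots,s,\infty\}$. For large $n$, put $A=\lfloor\beta n\rfloor$ and replace $\infty$ by $A-1$. Set $l_i^i=1/A$ and $l_i^{n+j}=1/(A-u_i^j)>0$.

In the first case, $1/h^*\ge nA-\alpha n$. In the second case every cover has weight at least $A-1$, so $1/h^*\le(n-1)A+1$. For large $n$,
$$\Bigl(1+\frac c{n-1}\Bigr)\bigl((n-1)A+1\bigr)=nA-(1-c)A+O(1)<nA-\alpha n.$$
Relative error $c/(n-1)$ would therefore distinguish the cases. □

REMARK 2. The scale $1/(n-1)$ in (c) is forced. For strictly positive rows, the single-column solution already has relative error at most $1/(n-1)$. Under SETH, improving this guarantee by any fixed factor $1/c$ requires base exactly $1/c$.

## 8. General Separable Objectives

Fix $V=\{0,\dots,s\}$, a nondecreasing function $\psi:V\to\mathbb Q^d$, and rational vectors with $\psi(0)<\alpha<\beta$ in every coordinate. Taking $d>1$ allows several objectives at once. The problem is to distinguish matrices having a cover $t\in V^n$ with $\sum_i\psi(t_i)\le\alpha n$ from matrices having none with $\sum_i\psi(t_i)\le\beta n$.

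For a distribution $P$ on $V$, define the rate-distortion function
$$\mathcal R(P)=\min\{I(Y;T):\ Y\sim P,\ T\in V,\ T\ge Y,\ \mathbb E\psi(T)\le\beta\}.$$
Let $R^*$ be its supremum over all $P$ with $\mathbb E_P\psi\le\alpha$.

THEOREM 6. *This problem has a randomized algorithm which runs in time $e^{R^*n+o(n)}$ times a polynomial in the input length, and which uses the matrix only to test whether vectors are covers. Assuming SETH, it has no algorithm with base $e^R$ for any $0<R<R^*$.*

*Proof.* Consider each of the polynomially many types $P$ with $\mathbb E_P\psi\le\alpha$. In a pair attaining $\mathcal R(P)$, round the probabilities of the events $\{Y=y,T=t\}$, $t>y$, down to multiples of $1/n$. Give the remainders to the events $\{Y=T=y\}$. The result is a feasible joint type with information at most $R^*+o(1)$. Such a joint type can be found by enumeration.

By the method of types [6, Chapter 11], a uniformly random vector with the second marginal as its type forms this joint type with any fixed vector of type $P$ with probability at least $e^{-R^*n-o(n)}$. It then dominates that vector. Test $e^{R^*n+o(n)}$ such random vectors for each $P$, and accept if one is a cover.

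For the lower bound, choose an admissible $P$ with $\mathcal R(P)>R$. By compactness, $\mathcal R$ is lower semicontinuous. After mixing in a small mass at zero, we may assume that $P(0)>0$ and $\mathbb E_P\psi<\alpha$. We show that a minimizing pair $(Y,T)$ is a $g$-pair.

The minimization is convex in the conditional law of $T$ given $Y$, and $T=Y$ satisfies the cost constraints strictly. Hence there is a multiplier $\mu\in\mathbb R_+^d$ with the following properties. Writing $\bar\psi=\mu\cdot\psi$, our pair minimizes $I(Y;T)+\mathbb E\bar\psi(T)$ subject only to $Y\sim P$ and $T\ge Y$. Moreover, $\mathbb E\bar\psi(T)=\mu\cdot\beta$.

For a distribution $P'$ on $V$, put $\Gamma(y)=\sum_{t\ge y}P'(t)e^{-\bar\psi(t)}$. Recall that
$$I(Y;T)=\min_{P'}\mathbb E\ln\frac{\Pr(T\mid Y)}{P'(T)},$$
with the minimum attained by the law of $T$. Minimize first over the conditional law. It follows that the law $P'$ of our $T$ maximizes $\mathbb E\ln\Gamma(Y)$, and that
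$$\Pr(T=t\mid Y=y)=P'(t)e^{-\bar\psi(t)}/\Gamma(y),\qquad t\ge y. \tag{17}$$

Define the nondecreasing function
$$g(t)=\ln\sum_{y\le t,\ P(y)>0}P(y)/\Gamma(y).$$
The derivative of $\mathbb E\ln\Gamma(Y)$ with respect to $P'(t)$ is $e^{g(t)-\bar\psi(t)}$, and the $P'$-average of these derivatives is 1. Optimality gives $g\le\bar\psi$, with equality on the support of $P'$. Formula (17) and Bayes' rule now give (4).

Apply Theorem 4 to this pair. For small $\xi$, a cover as in Case 1 satisfies $\sum_i\psi(t_i)\le\alpha n$. A vector with $\sum_i\psi(t_i)\le\beta n$ satisfies
$$\sum_ig(t_i)\le n\,\mu\cdot\beta=n\,\mathbb Eg(T),$$
so in Case 2 it is not a cover. □

## 9. Conclusion

Assuming randomized SETH, the Subproblem and DSMW both have exact base $1+1/\varepsilon$ at every fixed relative error $\varepsilon$. Knowing the max-min formula gives no exponential advantage in the worst case over evaluating it at random points. A corresponding statement holds for the separable objectives of Section 8.

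These lower bounds concern algorithms with polynomial dependence on the number of rows. The hard matrices may have exponentially many rows, although the exponent can be made arbitrarily small compared with $n$. We do not claim that they arise along a run of the Cutting Angle Method. It remains to determine the best base when the number of rows is linear or polynomial in $n$.
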